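# Optimal measurement cost of classifying quantum data from pairwise fidelities

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum states can be classified without tomography by measuring fidelities between pairs of states. Anai et al. proved that this is efficient when one class is covered by $M$ representative states and a kernel margin $\eta\le1/M$ is not too small. Their guarantee uses of order $\eta^{-12}\varepsilon^{-12}$ training shots for misclassification probability $\varepsilon$. Here, we replace the margin condition by a gap $\Delta$ in the fidelity with the nearest representative, which can be exponentially larger than $\eta$. Up to logarithmic factors, $M/(\Delta^2\varepsilon)$ training states, $M^2/(\Delta^6\varepsilon)$ training shots, and $M/\Delta^4$ shots per prediction suffice. We prove matching lower bounds for all three quantities, jointly in $M$, $\Delta$, and $\varepsilon$. The bound on training shots holds for gaps below an inverse-polylogarithmic threshold, even for adaptive learners that receive the test state in advance. Under the original margin condition with $M\ge2$, we reduce the training cost to order $\eta^{-2}\varepsilon^{-1}$ with polynomial classical running time. For stellar-rank classification on $m$ modes, the guaranteed training cost falls from about $m^{29.7}$ to $m^4$.

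## I. Introduction

Many questions about a quantum state, such as whether it is entangled or non-Gaussian, have a one-bit answer. Supervised learning aims to obtain this bit from labeled examples without reconstructing the state. Methods based on pairwise fidelities are attractive because one simple measurement serves every task. Each shot returns only a random bit, however, so their usefulness depends on the number of shots required.

Anai et al. [1] gave a general answer for data in which one class is covered by $M$ representative states and the other class stays away from them. Their proof averages a kernel over the representatives. This leaves a margin $\eta$ that can be exponentially small, and their shot count grows as $\eta^{-12}$. Other work treats the shots needed to solve a support vector machine [2], the choice and allocation of shot budgets [3,4], and the optimal evaluation of an already trained kernel model [5]. These results do not determine the cost of the learning problem itself.

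In classical terms, the covered class is a union of $M$ halfspaces with a margin [6–9]. Gottlieb et al. [6] showed that $\widetilde O(M/(\Delta^2\varepsilon))$ exactly known examples suffice at margin $\Delta$. Our sample size is therefore known in the noiseless setting, and their result already suggests that some polynomial number of shots is enough. The closest query lower bounds we know concern exact kernel entries [10] and clustering with a faulty oracle [11].

Here, we determine the number of shots up to logarithmic factors. The upper bound comes from an online learner that combines many perceptrons. The main technical result is a matching lower bound against arbitrary adaptive choices of pairs. We then improve every exponent in the theorem of Ref. [1] under its own hypotheses when $M\ge2$, and apply the results to stellar rank.

## II. Learning quantum data from a fidelity gap

Let $F(x,x')=\operatorname{Tr}(xx')$ for density operators on a separable Hilbert space. Training and test examples $(X,Y)$, with $Y=\pm1$, are drawn independently from one distribution. As in Ref. [1], a *shot* on two of these states returns an independent bit of mean $F$, and shots are the only access to the states. We write $N$ for the number of training states, $T_{\rm train}$ for the number of training shots, and $T_{\rm pred}$ for the number of shots per prediction.

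We call the distribution an *$(M,\Delta)$-problem* if there are states $a_1,\dots,a_M$ and numbers $0\le F_{\rm out}<F_{\rm in}=F_{\rm out}+\Delta\le1$ such that, almost surely,

$$
\max_jF(X,a_j)\ge F_{\rm in}\quad(Y=+1),\qquad \max_jF(X,a_j)\le F_{\rm out}\quad(Y=-1).\tag{1}
$$

The learner knows $M$ and $\Delta$, but neither the representatives nor the thresholds.

Reference [1] considers pure states and the kernel $\exp[-(1-F)/\sigma^2]$. With $\kappa=e^{-(1-F_{\rm in})/\sigma^2}$ and $\varepsilon_{\rm sep}=e^{-(1-F_{\rm out})/\sigma^2}$, it requires

$$
\eta=\kappa/M-\varepsilon_{\rm sep}>0.\tag{2}
$$

This forces $\sigma^{-2}>(\ln M)/\Delta$, so $\eta\le M^{-(1-F_{\rm out})/\Delta}$ for every $\sigma$. An inverse-polynomial gap thus generally leaves an exponentially small margin. Our main theorem needs only the gap. Throughout, $\widetilde O$ hides factors polylogarithmic in the problem parameters and in $1/\delta$.

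**Theorem 1.** *Every $(M,\Delta)$-problem can be learned to misclassification probability $\varepsilon$, with confidence $1-\delta$, using*

$$
N=\widetilde O\!\left(\frac{M}{\Delta^2\varepsilon}\right),\qquad
T_{\rm train}=\widetilde O\!\left(\frac{M^2}{\Delta^6\varepsilon}\right),\qquad
T_{\rm pred}=\widetilde O\!\left(\frac{M}{\Delta^4}\right).\tag{3}
$$

*For $M\ge2$, small $\varepsilon$, and $\Delta\le[\ln(M/(\Delta\varepsilon))]^{-8}$, each bound is optimal up to logarithmic factors, even for pure states.*

The formal statements are Theorems S1 and S2. The second lower bound applies to the total number of shots used to classify one test state, so postponing training until that state arrives does not help.

The hard instances suggest why three costs multiply. The learner needs about $M/\Delta^2$ informative training states. These form a fraction of order $\varepsilon$ of the data, and recognizing one takes about $M/\Delta^4$ shots.

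The learner of Theorem 1 runs in polynomial time for each fixed $\Delta$. Under the margin condition, polynomial time can be kept for all gaps.

**Theorem 2.** *Under the hypotheses of Ref. [1] with $M\ge2$, a polynomial-time learner achieves the second row of Table I.*

| Result | Condition | $N$ | $T_{\rm train}$ | $T_{\rm pred}$ |
|---|---|---|---|---|
| Ref. [1] | Eq. (2) | $\eta^{-2}\varepsilon^{-2}$ | $\sigma^{-4}\eta^{-12}\varepsilon^{-12}$ | $\sigma^{-4}\eta^{-6}\varepsilon^{-4}$ |
| Theorem 2 | Eq. (2), $M\ge2$ | $\eta^{-1}\varepsilon^{-1}$ | $\sigma^{-2}\eta^{-2}\varepsilon^{-1}$ | $\sigma^{-2}\eta^{-1}$ |
| Theorem 1 | Eq. (1) | $M\Delta^{-2}\varepsilon^{-1}$ | $M^2\Delta^{-6}\varepsilon^{-1}$ | $M\Delta^{-4}$ |

**Table I.** Sufficient resources, up to logarithmic factors.

A single perceptron that uses only the margin gives exponents $(2,6,4)$ in $1/\eta$. The exponents $(1,2,1)$ come from exploiting the representatives separately. Supplementary Sec. D proves Theorem 2, treats $M=1$, and shows that no exponent of $\eta$ or $\varepsilon$ in the second row can be lowered while the others are kept.

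## III. Application: classification of stellar rank

Reference [1] studies $m$-mode states of stellar rank zero or one. It verifies Eq. (1) with $M=9m(m+1)$, $F_{\rm in}=0.9$, and $F_{\rm out}=3\sqrt3/(4e)\simeq0.478$. Its bounds on $N$, $T_{\rm train}$, and $T_{\rm pred}$ then scale approximately as $m^{4.9}\varepsilon^{-2}$, $m^{29.7}\varepsilon^{-12}$, and $m^{14.8}\varepsilon^{-4}$. Theorem 1 gives, in polynomial time,

$$
N=\widetilde O(m^2/\varepsilon),\qquad T_{\rm train}=\widetilde O(m^4/\varepsilon),\qquad T_{\rm pred}=\widetilde O(m^2).
$$

These exponents hold for every fixed $F_{\rm in}>F_{\rm out}$. At the value $F_{\rm in}=0.49$ used for the experiment in Ref. [1], the earlier training bound would grow faster than $M^{500}$.

Purity is not needed when the shots are SWAP tests. Take the rank-one class as the covered class. Since $F$ is linear in each argument, the other class may contain any mixtures of Gaussian states. Each rank-one state may also be perturbed by up to $0.4$ in trace distance without closing the gap.

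## IV. Conclusion and outlook

We have shown that the measurement cost of classification by pairwise fidelities is governed by the number of representatives and the fidelity gap, and we have determined that cost for small gaps.

Three limitations remain. First, the lower bounds concern pairwise shots and do not cover collective measurements or coherent access to preparation circuits. Second, for constant $\Delta$, we prove that $M^2/\varepsilon$ training shots are necessary only when prediction uses $o(M/\varepsilon)$ shots (Lemma 5). Third, the classical running time in Theorem 1 is exponential in $\Delta^{-2}$, as in Ref. [6], and the polynomial in Theorem 2 has very large degree.

---

# Supplementary Information

## A. ALGORITHM FOR LEARNING FROM A FIDELITY GAP

We describe the learner for a positive semidefinite kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle\in[0,1]$, where a shot returns a bit of mean $k$. We say that $k$ has an *$(M,\Delta)$-cover*, with $0<\Delta\le1$, if there are vectors $\|w_j\|\le1$ and numbers $|\vartheta_j|\le1$ such that

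$$
Y\max_{j\le M}\bigl[\langle w_j,\phi(X)\rangle-\vartheta_j\bigr]\ge\Delta/2\qquad\text{almost surely}.\tag{A1}
$$

Equation (1) gives such a cover for $k=F$, with $w_j=a_j$ and $\vartheta_j=F_{\rm out}+\Delta/2$. The SWAP test samples the kernel $(1+F)/2$, which has an $(M,\Delta/2)$-cover.

Set

$$
K=\left\lfloor\frac{32}{\Delta^2}\right\rfloor,\qquad B=\lceil7MK\log_2(16M)\rceil,\qquad n_0=\left\lceil\frac1\varepsilon\ln\frac{2(B+1)}\delta\right\rceil,
$$

$$
N=(B+1)n_0,\qquad S=\left\lceil\frac K2\ln\frac{4MN}\delta\right\rceil.
$$

The learner stores the examples it has misclassified and keeps a weighted family of lists of stored examples. Initially the family consists of the empty list, with weight one.

**Prediction.** Given $x$, estimate $k(x_i,x)$ for each stored $x_i$ by the mean $\widehat k_i$ of $S$ fresh shots. A list $I$ *fires* if

$$
\widehat s_I=\sum_{i\in I}y_i(\widehat k_i+1)>0.
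$$

Predict $+1$ exactly when the firing lists have total weight at least one.

**Training.** Predict the labels of fresh examples one at a time. After a mistake on $(x,y)$, store the example and update as follows.

- If $y=-1$, append the example to every firing list and halve that list's weight.
- If $y=+1$, double the weight of every firing list. Every other list passes a fraction $1/(4M)$ of its weight to a new copy of itself, to which the example is appended.

Discard lists longer than $K$. Return the current classifier after $n_0$ consecutive correct predictions, and report failure at mistake number $B+1$.

Each list is a perceptron [12], and the weights follow Winnow [13]. Branching on mistakes and sharing weight are established devices in online learning [14,15], and the stopping rule is the usual one [16].

## B. FORMAL LEARNING GUARANTEE FOR THEOREM 1

This section proves the upper bounds. Although there are many lists, only $M$ of them need accurate scores in any round.

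### 1. Number of mistakes with finite measurements

**Lemma 1.** *Under Eq. (A1), the learner makes at most $B$ mistakes with probability at least $1-\delta/2$.*

*Proof.* Assign each positive example to the first index attaining the maximum in Eq. (A1). For each $j$ we track one list, starting with the empty list. The tracking moves to the new copy when a misclassified positive example is assigned to $j$ and the tracked list does not fire. Otherwise it stays with the same list, including any negative example appended to it.

Put $\widetilde x=(\phi(x),1)$, $\widetilde w_j=(w_j,-\vartheta_j)$, and $v_I=\sum_{i\in I}y_i\widetilde x_i$. The tracked lists are determined before the shots of the current round and have length at most $K$. Hoeffding's inequality gives

$$
\Pr\bigl(|\widehat s_I-\langle v_I,\widetilde x\rangle|>1\bigr)\le2e^{-2S/K}\le\frac{\delta}{2MN}.
$$

With probability at least $1-\delta/2$, no tracked list has such an error in any of the at most $N$ rounds. Assume this from now on.

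When $(x,y)$ is appended to the $j$th tracked list, we have $y\widehat s_I\le0$, and hence $y\langle v_I,\widetilde x\rangle\le1$. Thus $\|v_I\|^2$ grows by at most $4$, while $\langle v_I,\widetilde w_j\rangle$ grows by at least $\Delta/2$. After $l$ such steps, $l\Delta/2\le\sqrt{8l}$. Therefore $l\le K$, and no tracked list is discarded.

Let $B_\pm$ count the mistakes on examples with label $\pm1$. A mistake on a positive example raises the total weight by less than one. A mistake on a negative example lowers it by at least $1/2$. Hence $B_-\le2(1+B_+)$.

Let $D_j$ count the mistakes on positive examples assigned to $j$ at which the $j$th tracked list fires. If $D_j\ge1$, then just before the last of these mistakes the list has weight below one and at least

$$
2^{D_j-1}(4M)^{-K}\left(1-\frac1{4M}\right)^{B_+}.
$$

It follows that $D_j\le1+K\log_2(4M)+B_+/(2M)$. Since $B_+\le\sum_j(D_j+K)$, we obtain $B_+\le2MK\log_2(16M)$. The total number of mistakes is at most $3B_++2\le B$. ∎

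### 2. Formal statement and proof

**Theorem S1.** *Let $\varepsilon,\delta\in(0,1)$, and suppose that $k$ has an $(M,\Delta)$-cover. With probability at least $1-\delta$, the learner returns a classifier with misclassification probability at most $\varepsilon$, where the latter probability includes the prediction shots. It uses at most $N$ training states, $NBS$ training shots, and $BS$ shots per prediction. These numbers satisfy Eq. (3).*

*The running time is $B^{O(K)}\operatorname{poly}(N,S)$. For $M=1$ it can be made polynomial in $1/\Delta$, $1/\varepsilon$, and $\log(1/\delta)$. Even without a cover, a classifier with error above $\varepsilon$ is returned with probability at most $\delta/2$.*

*Proof.* Between mistakes the classifier is a fixed randomized rule. If its error exceeds $\varepsilon$, it survives $n_0$ fresh examples with probability at most $e^{-\varepsilon n_0}$. At most $B+1$ rules are tried, which proves the last claim. Lemma 1 bounds the probability of reporting failure.

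At most $B$ examples are stored, which gives the shot counts, and there are at most $(B+1)^K$ lists. For $M=1$, keep a single list, predict $+1$ when it fires, and append every mistake. The perceptron argument in Lemma 1 then allows at most $K$ mistakes. ∎

## C. LOWER BOUNDS FOR THEOREM 1

In this section the learner receives the test state at the outset and may choose every pair adaptively. Its *overall error* is the misclassification probability averaged over all randomness. Theorem S1 with $\delta=\varepsilon$ gives overall error at most $2\varepsilon$. Shots of a pure state with itself are uninformative and are ignored.

We first construct the hard problems and prove a general lemma about weak measurements. We then show that a learner with few shots cannot determine the label of the test state.

### 1. Hard state families

Let $M\ge2$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Put

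$$
L=\ln\frac M{\Delta\varepsilon},\qquad J=\left\lfloor\frac M2\right\rfloor,\qquad d=\left\lfloor\frac1{(8L\Delta)^2}\right\rfloor,\qquad\beta=\frac L{\sqrt d},\qquad p=\frac{64\varepsilon}J.
$$

In Secs. C1–C3 we assume $\Delta\le L^{-8}$. Implied constants are absolute, and $o(1)$ tends to zero uniformly as $\varepsilon_0\to0$. In particular, $L$ is large and $d\ge L^{13}$.

For a standard normal variable $G$, define $t$ by $\Pr(G\ge t)=p$. Then $1\le t\le\sqrt{2L}$. The Gaussian hazard rate at $s\ge0$ is at most $s+1$, so

$$
\Pr\bigl(G\ge t-O(t/L)\bigr)=O(p).\tag{C1}
$$

The Hilbert space is the orthogonal sum of $\mathbb C^d$ and the span of the following orthonormal vectors: $e_0$, $b_1,\dots,b_J$, $c_1,\dots,c_J$, one padding vector, and a large finite family of *private* vectors. Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$.

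A problem is specified by $\theta_1,\dots,\theta_J\in\mathbb R^d$. To generate an example, draw independently:

- a uniform label $y$ and a uniform *color* $\ell\in\{1,\dots,J\}$;
- a uniform $u\in\{\pm d^{-1/2}\}^d$ and a uniform private vector $v$;
- centered Gaussian variables $\zeta_1,\dots,\zeta_J$ of variance $L^{-4}$.

With $z_j=L(\langle\theta_j,u\rangle+\zeta_j-t)$, define the *flag*

$$
f=\prod_j\bigl[1-\varphi(z_j+2)\bigr]\,b_\ell\quad(y=+1),\qquad f=\sum_j\varphi(z_j+6)\,c_j\quad(y=-1).\tag{C2}
$$

Call the draw *regular* if $|\zeta_j|\le1/L$ and $|\langle\theta_j,u\rangle|\le L$ for all $j$, and at most $L^2$ indices satisfy $\langle\theta_j,u\rangle\ge t-7/L$. A regular draw has $\beta^2\|f\|^2\le1/16$ and yields the state

$$
\psi=\tfrac1{\sqrt2}e_0+\tfrac12u+\beta f+\sqrt{\tfrac14-\beta^2\|f\|^2}\;v.
$$

An irregular draw yields the first representative below if $y=+1$, and $v$ if $y=-1$.

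**Lemma 2.** *If $\|\theta_j\|\le2\sqrt d$ for all $j$, this is an $(M,\Delta)$-problem with $F_{\rm out}=1/4$.*

*Proof.* Take the $2J$ vectors

$$
\tfrac1{\sqrt2}e_0+\tfrac12b_j,\qquad \tfrac1{\sqrt2}\left(1-\frac{t-4/L}{4\sqrt d}\right)e_0+\frac{\theta_j}{4\sqrt d}-\tfrac12c_j.
$$

Their norms are at most one, and we complete them to unit vectors with the padding vector. Their overlaps with a regular $\psi$ are

$$
\frac12+\frac\beta2\langle b_j,f\rangle,\qquad\frac12+\frac{\langle\theta_j,u\rangle-t+4/L}{8\sqrt d}-\frac\beta2\langle c_j,f\rangle.
$$

For a positive example, either $f=b_\ell$ or some $\langle\theta_j,u\rangle\ge t-3/L$. In both cases one overlap is at least $1/2+1/(8L\sqrt d)\ge1/2+\Delta$.

For a negative example, $\langle\theta_j,u\rangle\ge t-4/L$ implies $\langle c_j,f\rangle=1$. Hence all overlaps lie in $[0,1/2]$. Irregular draws satisfy Eq. (1) by construction. ∎

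### 2. Auditing a sequence of weak measurements

An adaptive learner can collect a little information about very many states. To control this, we inspect a small random fraction of its shots exactly. These inspections exist only in the analysis. Replacing noisy observations by occasional exact ones is a familiar idea for queries to single bits [17,18]. The version below allows pair queries and dependent hidden variables.

Consider a process with finitely many rounds and hidden random values $Z=(Z_i)$. A *ledger*, initially empty, records some indices with their values. The *history* consists of the outcomes, audit coins, and ledger entries so far. Each round proceeds as follows.

1. The history and $Z$ determine whether the round is *live*.
2. An independent coin makes the round *audited* with probability $\lambda$.
3. A live audited round is a *hit*. It enters one or two new indices, determined by the history and $Z$, together with their values.
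4. An outcome bit is drawn.

All entered values lie in a set $\mathcal Z$ carrying a finite measure $\nu$. After step 2, the history specifies a set of *admissible* entries, which contains the actual entry if there is a hit. The *charge* of the round is the measure of this set: the sum, over index sets $I$, of the $\nu^{\otimes I}$-measure of the admissible values.

**Lemma 3.** *Let $H\ge1$ be an integer, and let $P,Q$ be two laws of such a process that differ only in step 4. Assume:*

*(a) Under $Q$, the outcome law is a function of the history. It equals the outcome law under $P$ except in live unaudited rounds, where their divergence $\chi^2(P\|Q)$ is at most $\lambda/2$.*

*(b) For $|A|\le2H$, the law of $(Z_i)_{i\in A}$ restricted to $\mathcal Z^A$ is at most $\nu^{\otimes A}$.*

*Let $E$ be the event that an $H$th hit occurs and the total charge up to and including it is at most $\mu$. Then $P(E)\le(2e\mu/H)^{H/2}$.*

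*Proof.* We first bound $Q(E)$. Generate the outcomes from independent uniform numbers, and fix these numbers and the audit coins. By (a), the history up to the $H$th hit is then determined by its *record*: the rounds of the hits, the indices entered, and their values.

Call a record valid if, when it is replayed, all its entries are admissible and its total charge is at most $\mu$. On $E$, some valid record has the values given by $Z$. A union bound over rounds and indices, together with (b), bounds $Q(E)$ by the total product measure of the valid records.

From any history, the valid continuations with $k$ further hits and remaining charge $\mu'$ have measure at most $(\mu')^k/k!$. This is clear if $k=0$ or no rounds remain. Otherwise, let the next charge be $c$. There is no valid continuation if $c>\mu'$. If $c\le\mu'$, induction on the number of remaining rounds gives the bound

$$
\frac{(\mu'-c)^k}{k!}+c\,\frac{(\mu'-c)^{k-1}}{(k-1)!}\le\frac{(\mu')^k}{k!}.
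$$

Thus $Q(E)\le\mu^H/H!\le(e\mu/H)^H$.

Now let $\mathcal L_r$ be the likelihood ratio of $P$ to $Q$ for $Z$ and the first $r$ rounds, and let $h_r$ be the number of hits. In a live round, $\mathcal L_r^2\,2^{-h_r}$ is multiplied in $Q$-expectation by at most $(1-\lambda)(1+\lambda/2)+\lambda/2\le1$. In other rounds it is unchanged. Stopping this supermartingale at the $H$th hit and applying the Cauchy–Schwarz inequality gives $P(E)^2\le2^HQ(E)$. ∎

### 3. Indistinguishability of the test label

Let the $\theta_j$ be independent standard Gaussian vectors. Consider a learner using at most

$$
T=\left\lfloor\frac{M^2}{\Delta^6\varepsilon L^{28}}\right\rfloor=O\!\left(\frac{J^2d^3}{\varepsilon L^{22}}\right)\tag{C3}
$$

shots. Note that $T\le e^{6L}$.

The training labels are independent of $\theta$, so we count them among the learner's random coins. The learner touches at most $2T$ training states. We may therefore supply these on demand from a pool of $2T$ draws of each label. Index the pool by $1,\dots,n=4T$ and the test example by $0$.

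Put $H=\lfloor d/L^9\rfloor\ge L^4$. Call $(u_0,\dots,u_n)$ *good* if $|\langle u_0,u_i\rangle|\le L/\sqrt d$ for all $i\ge1$, and any $2H+1$ or fewer of the vectors have a Gram matrix with spectrum in $[1-1/L,1+1/L]$.

For $k$ independent uniform vectors in $\{\pm d^{-1/2}\}^d$ and $0<\xi<1$, the Gram matrix has an eigenvalue outside $[1-\xi,1+\xi]$ with probability at most $2(C/\xi)^ke^{-c\xi^2d}$, where $C,c>0$ are absolute [19, Lemma 5.1]. Together with Hoeffding's inequality and a union bound, this shows that the vectors are good with probability $1-e^{-\Omega(L^2)}$.

Define

$$
\gamma_j=\langle\theta_j,u_0\rangle,\qquad g_{ij}=\langle\theta_j-\gamma_ju_0,u_i\rangle,\qquad C_j=\{i\ge1:g_{ij}\ge t-8/L\}.
$$

The vector $\gamma$ is standard Gaussian and independent of $(u,g)$, and

$$
z_{ij}=L\bigl(g_{ij}+\gamma_j\langle u_0,u_i\rangle+\zeta_{ij}-t\bigr).\tag{C4}
$$

We analyze an *ideal experiment*, which Sec. C4 couples to the real one. In it, $f_0=0$, and $f_i$ is computed from Eq. (C2) using only the indices $j$ with $i\in C_j$. A shot on $i\ne i'$ has mean

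$$
\Bigl[\tfrac12+\tfrac14\langle u_i,u_{i'}\rangle+\omega\bigl(\beta^2\langle f_i,f_{i'}\rangle\bigr)\Bigr]^2\in\bigl[\tfrac1{16},\tfrac{49}{64}\bigr].\tag{C5}
$$

Here $\omega:[0,\infty)\to[0,1/8]$ is a fixed function with bounded first and second derivatives that is the identity on $[0,1/16]$.

Fix good vectors $u_i$. Let $P_\gamma$ be the law of the learner's coins and outcomes in the ideal experiment, given $\gamma$.

**Lemma 4.** *Let $\gamma,\gamma'\in[-L,L]^J$, and let $\gamma^{(j)}$ be $\gamma$ with its $j$th coordinate replaced by $\gamma'_j$. Then*

$$
\frac1J\sum_{j=1}^J\mathrm{TV}\bigl(P_\gamma,P_{\gamma^{(j)}}\bigr)=o(1).
$$

*Proof.* Audit each shot with probability $\lambda=L\beta^4$, using the same audit coins throughout. By Eq. (C5), changing $\langle f_i,f_{i'}\rangle$ by at most one changes the outcome law by $O(\beta^4)\le\lambda/2$ in $\chi^2$-divergence. By Markov's inequality, with probability at least $1-1/L$ the number of audits is at most

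$$
W=L\lambda T=O\bigl(J^2d\,\varepsilon^{-1}L^{-16}\bigr).
$$

Steps 1 and 2 concern the experiment with parameter $\gamma$.

*Step 1: few colors are found.* Condition on $g$, $\zeta$, and the learner's coins. Apply Lemma 3 to the colors of the positive examples, with $\nu$ uniform. A round is live if its two states are positive, have the same color, and are not both in the ledger. A hit, called a *color hit*, enters the missing ones.

Under $Q$, set $\langle f_i,f_{i'}\rangle=0$ for two positive states unless both are in the ledger. Conditions (a) and (b) hold. The admissible entries are those that give the pair equal colors, so an audited round has charge at most $1/J$. Unaudited rounds have charge zero.

Lemma 3, with $\mu=W/J$ and $H_1=\lceil LW/J\rceil$ in place of $H$, shows that there are fewer than $H_1$ color hits with probability $1-o(1)$.

*Step 2: few members of a typical $C_j$ are found.* Fix $j$. Condition on the colors, $\zeta$, the learner's coins, and all $g_{ij'}$ with $j'\ne j$. Take $Z_i=g_{ij}$ and $\mathcal Z=[t-8/L,\infty)$.

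For $|A|\le2H$, the covariance of $(Z_i)_{i\in A}$ is a Schur complement of the Gram matrix of $u_0$ and $(u_i)_{i\in A}$. Its inverse is a principal submatrix of the inverse Gram matrix, so the covariance has spectrum in $[1-1/L,1+1/L]$. Condition (b) therefore holds with

$$
\nu(dz)=\frac{e^{-z^2/(2+2/L)}}{\sqrt{2\pi(1-1/L)}}\,dz.
$$

By Eq. (C1), $\bar p:=\nu(\mathcal Z)=O(p)$, and in particular $\bar p\le1/J$.

Call a pair *$j$-sensitive* if it consists of either

- two positive states of the same color, at least one of them in $C_j$, or
- two negative states, both in $C_j$.

The index $j$ contributes to Eq. (C5) only for such pairs. Let $R_j$ be the set of indices in the ledger. A round is *$j$-live* if its pair is $j$-sensitive and has a member in $C_j\setminus R_j$. A *$j$-hit* enters all such members. Under $Q$, compute the flags with the current $R_j$ in place of $C_j$. Condition (a) holds.

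An audited positive pair can be a $j$-hit only if it is a color hit. Indeed, a state in the color ledger has already appeared in an audited pair of equal colors, and it entered $R_j$ then if it lies in $C_j$. We may thus use the following charges for audited rounds:

- $2\bar p+\bar p^2\le3\bar p$ for a color hit;
- $\bar p$ for a negative pair with exactly one member in $R_j$;
- $\bar p^2$ for a negative pair with no member in $R_j$.

All other rounds have charge zero.

Let $W_j$ count the audited rounds with a member in $C_j$. For each $i$, the events $i\in C_j$ are independent over $j$, and their probabilities sum to at most one. With probability $1-o(1)$, therefore, no $i$ lies in more than $L^2$ of the sets and there are at most $W$ audits. In that case $\sum_jW_j\le2L^2W$, so $W_j\le L^3W/J$ for all but a fraction $2/L$ of the indices.

Consequently, for uniformly random $j$, with probability $1-o(1)$ the total charge is at most

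$$
3\bar pH_1+\bar pL^3W/J+\bar p^2W=O(1+dL^{-13})\le H/L.
$$

By Lemma 3, the probability of $H$ or more $j$-hits is $o(1)$ on average over $j$.

Stop the experiment after the $H$th $j$-hit or after $j$-live round number $B'=\lceil LH/\lambda\rceil=\lceil H/\beta^4\rceil$, whichever comes first. The expected number of $j$-live rounds up to the $H$th hit is at most $H/\lambda$. By Markov's inequality, the probability of stopping is $o(1)$ on average over $j$.

*Step 3: the stopped experiment barely depends on $\gamma_j$.* Fix $j$. Condition on $g$, the colors, all audit and learner coins, and the noise variables with second index other than $j$. The law of these variables does not depend on $\gamma$. Write $\zeta=(\zeta_{ij})_{i\ge1}$, and let $\rho$ be its Gaussian density.

The outcome string now determines the pairs, the live rounds, the ledger, and the stopping time, without reference to $\gamma$ or $\zeta$. Let $\tau$ be the stopped outcome string and $\Pi(\tau\mid\zeta)$ its probability at parameter $\gamma$. Let $R=R(\tau)$ be the final value of $R_j$, so that $|R|\le2H$.

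By Eq. (C4), replacing $\gamma$ by $\gamma^{(j)}$ amounts to replacing $\zeta$ by $\zeta+h$, where

$$
h_i=(\gamma'_j-\gamma_j)\langle u_0,u_i\rangle,\qquad|h_i|\le\bar h:=2L^2/\sqrt d.
$$

Let $h_A$ agree with $h$ on $A$ and vanish elsewhere. For $\alpha\in\{-1,0,1\}$, define

$$
q_\alpha(\tau,\zeta)=\rho(\zeta-\alpha h_R)\,\Pi\bigl(\tau\mid\zeta+\alpha(h-h_R)\bigr).
$$

For each fixed $\tau$, a translation of $\zeta$ gives

$$
\int q_\alpha(\tau,\zeta)\,d\zeta=\int\rho(\zeta)\,\Pi(\tau\mid\zeta+\alpha h)\,d\zeta.
$$

Thus each $q_\alpha$ is a probability density, and the $\tau$-marginals of $q_0$ and $q_1$ are the two laws we wish to compare. Since relative entropy is nonnegative,

$$
\mathrm{KL}(q_0\|q_1)\le\mathbb E_{q_0}\ln\frac{q_0^2}{q_1q_{-1}}=\mathbb E_{q_0}\Bigl[L^4\|h_R\|^2+\sum_rD_r(R)\Bigr].\tag{C6}
$$

Here

$$
D_r(A)=2\ln\pi_{r,A}(0)-\ln\pi_{r,A}(1)-\ln\pi_{r,A}(-1),
$$

where $\pi_{r,A}(\alpha)$ is the probability of the observed outcome of round $r$ at noise $\zeta+\alpha(h-h_A)$.

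A round that is not $j$-live depends only on coordinates of $\zeta$ that are already in the ledger. For such a round, $D_r(R)=0$.

The set $R$ depends on later outcomes, so we bound the remaining sum uniformly over all sets $A$ with $|A|\le2H$. For fixed $A$ and $\alpha\in[-1,1]$, Eqs. (C2), (C4), and (C5) give

$$
\pi_{r,A}\ge\tfrac1{16},\qquad|\pi_{r,A}'|=O(\beta^2L\bar h),\qquad|\pi_{r,A}''|=O(\beta^2L^2\bar h^2).
$$

Hence $|D_r(A)|=O(\beta^2L^2\bar h^2)$. Given $\zeta$ and the past, the mean of $D_r(A)$ is a sum of two relative entropies between Bernoulli laws, and is $O(\beta^4L^2\bar h^2)$.

There are at most $B'$ live rounds, and liveness is decided before the outcome. By Hoeffding's lemma, the centered sum of $D_r(A)$ over live rounds is sub-Gaussian with variance parameter $O(B'\beta^4L^4\bar h^4)$. There are at most $(n+1)^{2H}=e^{O(HL)}$ sets $A$, so

$$
\mathbb E_{q_0}\max_A\sum_{r\ \mathrm{live}}D_r(A)=O\Bigl(L^2\bar h^2\bigl[\beta^4B'+\beta^2\sqrt{B'HL}\bigr]\Bigr)=O(L^{5/2}\bar h^2H).
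$$

The right side of Eq. (C6) is therefore $O(L^4\bar h^2H)=O(L^8H/d)=O(1/L)$.

By Pinsker's inequality, the two stopped laws have total variation distance $o(1)$. Removing the stopping rule adds at most the probability of stopping at parameter $\gamma$. Averaging over the conditioning and over $j$, and using Step 2, completes the proof. ∎

### 4. Formal statement and proof

**Theorem S2.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $M\ge2$, $0<\Delta\le1/8$, and $0<\varepsilon\le\varepsilon_0$. Suppose that a learner has overall error at most $\varepsilon$ on every $(M,\Delta)$-problem with pure states and pure representatives. Suppose that it uses at most $N$ training states and at most $T_{\rm tot}$ shots, of which at most $T_{\rm test}$ involve the test state. Then*

$$
N=\Omega\!\left(\frac M{\Delta^2\varepsilon}\right),\qquad T_{\rm test}=\Omega\!\left(\frac M{\Delta^4}\right).
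$$

*If also $\Delta\le L^{-8}$, where $L=\ln(M/(\Delta\varepsilon))$, then, however large $N$ is,*

$$
T_{\rm tot}\ge\frac{M^2}{\Delta^6\,\varepsilon\,L^{28}}.
$$

*Proof.* *Total shots.* Suppose that $T_{\rm tot}$ is at most the value in Eq. (C3). Define the events

- $E_0$: $y_0=-1$ and every $\gamma_j$ lies in $[-L,t-7/L]$;
- $E_j$, for $1\le j\le J$: $y_0=+1$, $\gamma_j\in[t,L]$, and every other coordinate lies in $[-L,t-7/L]$.

These events are disjoint and independent of $(u,g)$. By Eq. (C1), $\Pr(E_0)\ge1/4$. The events $E_1,\dots,E_J$ have equal probability, at least $p/8$, so their union has probability at least $8\varepsilon$.

Draw $\gamma$ from its law given $E_0$, and draw $\gamma'$ independently, with Gaussian coordinates conditioned on $[t,L]$. Then $\gamma^{(j)}$ has the law of $\gamma$ given $E_j$. For good $u$, Lemma 4 and convexity show that the ideal experiments given $E_0$ and given $\bigcup_{j\ge1}E_j$ are at total variation distance at most $1/2$. The correct labels differ. In the ideal experiment, the probability that one of these events occurs and the learner errs is thus at least $4\varepsilon\Pr(u\text{ is good})\ge3\varepsilon$.

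Call a realization *exceptional* if $u$ is not good, some $\|\theta_j\|>2\sqrt d$, some draw is irregular, or two draws share a private vector. The first three possibilities have probability $e^{-\Omega(L^2)}\le\varepsilon/2$. This follows from Gaussian tail bounds and Eq. (C1): for a given draw, $k$ or more indices satisfy $\langle\theta_j,u\rangle\ge t-7/L$ with probability at most $1/k!$. A large enough family of private vectors makes the last probability at most $\varepsilon/2$.

In a nonexceptional realization, $|\gamma_j\langle u_0,u_i\rangle|\le1/L$. Hence $i\notin C_j$ implies $z_{ij}\le-6$, and the index $j$ does not affect $f_i$. On each of $E_0,\dots,E_J$, the test flag vanishes. Moreover, $\omega$ acts as the identity. The real and ideal shot probabilities therefore coincide.

So the real learner errs in a nonexceptional realization with probability at least $2\varepsilon$. Some $\theta$ satisfying the hypothesis of Lemma 2 then gives overall error above $\varepsilon$, a contradiction.

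*Shots on the test state.* This argument is close to the single-item test in Ref. [11]. Put $\beta=2\Delta$ and use uniform labels. With a uniform color $\ell\le M$ and a private vector $v$, let the positive and negative states be

$$
\tfrac1{\sqrt2}e_0+\beta b_\ell+\sqrt{\tfrac12-\beta^2}\,v,\qquad\tfrac1{\sqrt2}(e_0+v).
$$

The representatives $(e_0+b_\ell)/\sqrt2$ give a gap of at least $\beta/\sqrt2\ge\Delta$. We may ignore coincidences of private vectors, whose probability can be made arbitrarily small. Two states then have overlap $1/2+\beta^2$ if they are positive with equal colors, and $1/2$ otherwise.

Compare a negative test state with a positive one of color $\ell$. By the chain rule, the relative entropy is $O(\beta^4)$ times the expected number of shots between the test state and positive training states of color $\ell$, computed for the negative test state. Its average over $\ell$ is $O(\beta^4T_{\rm test}/M)$. Pinsker's inequality requires this to be $\Omega(1)$.

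*Training states.* We use the standard argument of Ref. [20]. Put $k=\lfloor1/(4\Delta^2)\rfloor$ and consider the states $(e_0+e_{js})/\sqrt2$ for $j\le M$ and $s\le k$, with all basis vectors orthonormal. For arbitrary labels $y_{js}$, the representatives

$$
\tfrac1{\sqrt2}\Bigl(e_0+k^{-1/2}\sum_sy_{js}e_{js}\Bigr)
$$

satisfy Eq. (1) with $F_{\rm out}=1/4$.

Choose the labels uniformly at random. Give one state probability $1-8\varepsilon$, and spread the rest equally. If $N\le(Mk-1)/(16\varepsilon)$, each remaining state is absent from the sample with probability at least $1/2$. The average error is then at least $2\varepsilon$, even if the learner is told the states exactly. ∎

## D. GUARANTEE UNDER THE MARGIN CONDITION AND PROOF OF THEOREM 2

We first record the limits on any guarantee stated in terms of $\eta$, and then attain them. As in Ref. [1], training here precedes prediction, and every prediction shot involves the test state.

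### 1. Necessary resources

**Lemma 5.** *Let $M\ge2$ and $\varepsilon\le1/8$. Consider pure-state problems with $F_{\rm in}=1$ and $F_{\rm out}=0$, which have $\eta\ge1/(2M)$ at $\sigma^{-2}=\ln(2M)$. A learner with overall error at most $\varepsilon$ on all of them satisfies*

$$
N=\Omega(M/\varepsilon),\qquad T_{\rm pred}=\Omega(M),\qquad T_{\rm pred}+T_{\rm train}/M=\Omega(M/\varepsilon).
$$

*Proof.* Put $J=\lfloor M/2\rfloor$ and $q=8\varepsilon$, and use uniform labels. A positive state is a uniform choice among $J$ *rare* states with probability $q$, and among $J$ other states otherwise. Negative states are uniform on a set so large that a repetition has probability at most $\varepsilon/2$. Distinct states are orthogonal, so a shot tests equality. We analyze the experiment without such repetitions, which changes the error by at most $\varepsilon/2$.

For a negative test state, let $U$ be the expected number of rare training states measured against it. A uniformly chosen rare test state produces the same run except with probability at most $U/J$. If $U\le J/2$, the error is at least $q/4-\varepsilon/2>\varepsilon$. Hence $U>J/2$. The first two claims follow from $U\le qN$ and $U\le T_{\rm pred}$.

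For the third, disclose the identity of a positive training state at the first of the following moments:

1. before it is measured against the test state;
2. before its number of training shots would exceed $J/2$;
3. when a shot on it returns one.

Given the past and all other identities, an undisclosed state has its prior law conditioned on avoiding at most $J/2$ values. These have total mass at most $1/2$, so the probability of each value is at most doubled.

There are at most $T_{\rm pred}+4T_{\rm train}/J$ disclosures of the first two kinds, and each is rare with probability at most $2q$. A training shot discloses rare states by the third rule with probability at most $2q/J$, and discloses at most two. Thus $J/2<U\le2q(T_{\rm pred}+6T_{\rm train}/J)$. ∎

### 2. Formal statement and proof

**Theorem S3.** *Suppose that the states are pure, both labels have positive probability, and Eqs. (1) and (2) hold with $\eta\ge\eta_0>0$. For $M\ge2$, there is a learner, given $\sigma$ and $\eta_0$, that achieves error at most $\varepsilon$ with confidence $1-\delta$ using*

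$$
N=\widetilde O(\eta_0^{-1}\varepsilon^{-1}),\qquad T_{\rm train}=\widetilde O(\sigma^{-2}\eta_0^{-2}\varepsilon^{-1}),\qquad T_{\rm pred}=\widetilde O(\sigma^{-2}\eta_0^{-1}).
$$

*For $M=1$, there is a learner for which the three powers of $\eta_0^{-1}$ are $2$, $6$, and $4$. Both run in time polynomial in $\sigma^{-1}$, $\eta_0^{-1}$, $\varepsilon^{-1}$, and $\log\delta^{-1}$.*

*Proof.* We first convert the margin into a gap. Put

$$
\Lambda=\ln(2/\eta_0),\qquad d_{\rm in}=-\sigma^2\ln\kappa,\qquad d_{\rm out}=-\sigma^2\ln(\kappa/M-\eta_0/2).
$$

A positive state has $1-F\le d_{\rm in}$ with some representative. Since $\kappa/M-\eta_0/2\ge\max\{\varepsilon_{\rm sep},\eta_0/2\}$, a negative state has $1-F\ge d_{\rm out}$ with all of them. Moreover,

$$
d_{\rm out}\le\min\{1,\sigma^2\Lambda\},\qquad d_{\rm out}-d_{\rm in}\ge\sigma^2(\ln M+\eta_0/2).
$$

Let $r=\lceil1/(2\sigma^2\Lambda)\rceil$. The kernel $G=F^r$ has feature map $x^{\otimes r}$ and is sampled by multiplying $r$ shots, as is usual for polynomial kernels [21]. Since $(r-1)d_{\rm out}\le1/2$, the mean value theorem and Bernoulli's inequality show that its gap is at least

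$$
(1-d_{\rm in})^r-(1-d_{\rm out})^r\ge\frac{r\sigma^2}2\left(\ln M+\frac{\eta_0}2\right).
$$

For $M=1$, apply Theorem S1 to $G$ with gap $r\sigma^2\eta_0/4$, and multiply the shot counts by $r$. The claim follows from $r\sigma^2\ge1/(2\Lambda)$.

Now let $M\ge2$. Then $M\le1/\eta_0$ and $\sigma^2\ln2\le1$, so $r=O(\sigma^{-2})$. The kernel $G$ has an $(M,\Gamma)$-cover with $\Gamma=(\ln M)/(4\Lambda)$.

*Case $\Gamma\ge10^{-5}$.* Apply Theorem S1 to $G$ with parameters $(\lfloor1/\eta_0\rfloor,10^{-5})$. This gives the stated bounds in polynomial time.

*Case $\Gamma<10^{-5}$.* We use the Chebyshev construction of Refs. [7,8]. Let $G_{\rm out}=(1-d_{\rm out})^r$, and let $\mathrm{Ch}_n$ be the Chebyshev polynomial of degree $n$. Put

$$
q(z)=\mathrm{Ch}_n(1+z-G_{\rm out}),\qquad n=\lceil\Gamma^{-1/2}\log_2(6M)\rceil\le32\Lambda\sqrt\Gamma.
$$

Then $|q|\le1$ on $[0,G_{\rm out}]$ and $q\ge1$ beyond that interval. For $z\ge G_{\rm out}+\Gamma$, we have $q(z)\ge\frac12(1+\sqrt\Gamma)^n\ge3M$. Hence $\sum_jq(G(x,a_j))$ is at most $M$ on negative states and at least $M+2$ on positive states.

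By the Chebyshev recurrence, the absolute values of the coefficients of $q$ sum to at most $5^n$. Our bound on $\Gamma$ gives $n\le D:=\lceil\Lambda\rceil$ and $M5^n\le e^{\Lambda/4}$.

Consider the kernel $k=(D+1)^{-1}\sum_{l=0}^DG^l$, with feature map $(D+1)^{-1/2}\bigoplus_lx^{\otimes rl}$. It is sampled with at most $rD$ shots by choosing $l$ uniformly. The sum above is a linear function of these features, with norm at most

$$
A=e^{\Lambda/4}\sqrt{D+1}=\widetilde O(\eta_0^{-1/4}).
$$

Thus $k$ has a $(1,2/A)$-cover with threshold $(M+1)/A$. Theorem S1 gives, in polynomial time, $N=\widetilde O(A^2/\varepsilon)$, $T_{\rm train}=\widetilde O(rA^6/\varepsilon)$, and $T_{\rm pred}=\widetilde O(rA^4)$. These are within the stated bounds.

The parameters of both learners depend only on $\sigma$, $\eta_0$, $\varepsilon$, and $\delta$. Run both with $\delta/2$ in place of $\delta$, and output any classifier that is returned. One of the two cases applies, and the last claim of Theorem S1 controls the output of the other learner. ∎
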